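# Improved convergence rates under error bounds for separation-projection and other feasible methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's convergence rate theorem for variational inequalities combines a one-step decrease of order α with an error bound of order β. It gives a linear rate only when α = 2 and β = 1. For the separation-projection method of Solodov and Svaiter the one-step order is α = 4, and it cannot be lowered. For feasible methods and Lipschitz-continuous mappings, we give conditions that allow such short steps and still yield the rates corresponding to α = 2. Consequently, if the mapping is locally Lipschitz-continuous and pseudomonotone with respect to the solution set, the separation-projection method converges R-linearly under a Lipschitzian error bound. The previous estimate for the distance to the solution set was $O(k^{-1/2})$. For β > 1 the estimate improves from $O(k^{-1/(4\beta-2)})$ to $O(k^{-1/(2\beta-2)})$. On this problem class, with unrestricted dimension, no deterministic method using values of the mapping has a better worst-case order. We also improve the exponents for Hölder-continuous mappings and for locally Lipschitz-continuous γ-strictly monotone mappings.

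**Key words.** Variational inequality, error bound, rate of convergence, separation-projection method, regularized gap function

## 1. Introduction

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$ be continuous. The variational inequality problem VIP(F,C) asks for a point $x\in C$ with
$$\langle F(x),y-x\rangle\ge 0\quad\text{for all } y\in C .$$
Its solution set $S$ is assumed nonempty throughout. With $P_C$ the projection onto $C$, write
$$r(x)=x-P_C[x-F(x)],\qquad R(x)=\|r(x)\| .$$

Building on Luo and Tseng [12], Tseng [19] and Luo [10], Solodov [17] gave a general rate estimate for a sequence $\{x^k\}$ in terms of a nonnegative Lyapunov function $f$, usually $f=\operatorname{dist}(\cdot,S)^2$. His two conditions on the algorithm combine into
$$f(x^k)-f(x^{k+1})\ge c_0\min\{R(x^k),R(x^{k+1})\}^{\alpha},\qquad \alpha\ge2,\ c_0>0. \tag{1}$$
His condition on the problem is an error bound, which we need only at feasible points:
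$$R(x)^{2/\beta}\ge c_3f(x)\quad\text{whenever } R(x)\le\delta,\qquad \beta\ge1,\ \ c_3,\delta>0. \tag{2}$$
By [17, Theorem 1], $f(x^k)\to0$ linearly if $\alpha=2$ and $\beta=1$, and $f(x^k)=O(k^{-1/(\alpha\beta/2-1)})$ otherwise.

The principal example with $\alpha>2$ is the separation-projection method of Solodov and Svaiter [18], whose linesearch needs no projections. It applies when $F$ is pseudomonotone with respect to $S$, that is,
$$\langle F(y),y-\bar x\rangle\ge0\quad\forall\,y\in C,\ \bar x\in S. \tag{3}$$
For Lipschitz-continuous $F$ it satisfies (1) with $\alpha=4$. Even for $\beta=1$, this gives only $\operatorname{dist}(x^k,S)=O(k^{-1/2})$, and linear convergence was left unsettled in [17, Section 4.4]. A better form of (1) cannot settle it, since single steps can be as short as $R(x^k)^2$ (Section 4.3).

We show that short steps make progress of another kind, measured by the regularized gap function [1,4]
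$$G(x)=\max_{z\in C}\Big\{\langle F(x),x-z\rangle-\tfrac12\|x-z\|^2\Big\}. \tag{4}$$
For a sequence $\{x^k\}\subset C$ with steps $d^k=x^{k+1}-x^k$, we replace (1) by the following two conditions:
$$f(x^k)-f(x^{k+1})\ge c_1\|d^k\|^2,\qquad c_1>0, \tag{5}$$
$$-\langle F(x^k),d^k\rangle\ge c_2G(x^k)-c_4\|d^k\|^2,\qquad c_2\in(0,1],\ c_4\ge0. \tag{6}$$
These do not force $\|d^k\|$ to be comparable to $R(x^k)$. Our main result, Theorem 1, states that for Lipschitz-continuous $F$, conditions (2), (5) and (6) give the rates corresponding to $\alpha=2$, whatever the best exponent in (1) may be. The bounds are explicit and independent of the dimension. Theorem 2 treats Hölder-continuous $F$.

For the method of [18], under (3), we obtain the following estimates of $\operatorname{dist}(x^k,S)$. The continuity assumptions on $F$ need only hold locally.

| Assumptions | From [17, Theorem 1] | This paper |
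|---|---|---|
| $F$ Lipschitz, (2) with $\beta=1$ | $O(k^{-1/2})$ | R-linear |
| $F$ Lipschitz, (2) with $\beta>1$ | $O(k^{-1/(4\beta-2)})$ | $O(k^{-1/(2\beta-2)})$ |
| $F$ Lipschitz and $\gamma$-strictly monotone, $\gamma>1$ | $O(k^{-1/(4\gamma-2)})$ | $O(k^{-1/(\gamma-1)})$ |
| $F$ Hölder of order $\nu<1$, and (2) | $O(k^{-1/(\alpha\beta-2)})$, $\alpha=2+\frac2\nu$ | same, with $\alpha=2+\frac2\nu-\frac{4\nu}{1+\nu}$ |

The orders in the first three rows are sharp. We do not know whether the last one is.

We are not aware of an earlier linear rate for this method on constrained problems under (2). For a variant with a different separating hyperplane, He [5] obtains the order $O(k^{-1/2})$; see also [22]. Later rate analyses such as [2,9] concern iterations of averaged operators. When $C=\Re^n$ the difficulty disappears, because then $\|F(x)\|=R(x)$. That case is studied for monotone $F$ in the recent paper [21]. Sums of the regularized gap function and a squared distance have served as Lyapunov functions for continuous-time projection dynamics [20]. We use a sum of the same form, with a suitable weight, to account for short steps.

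Section 2 proves the general estimates. Section 3 gives lower bounds for arbitrary deterministic methods. Section 4 treats specific algorithms and shows that (6) cannot be omitted.

## 2. Convergence rate estimate

The first lemma extends the recursion behind [17, Theorem 1] by allowing progress to be carried over from one iteration to the next.

**Lemma 1.** *Let $\{f_k\}$ and $\{g_k\}$ be nonnegative sequences such that, for some $\theta\in(0,1]$ and $M>0$,*
$$g_{k+1}\le(1-\theta)g_k+M(f_k-f_{k+1})\quad\forall\,k\ge0. \tag{7}$$
*Then $W_k=f_k+g_k/M$ is nonincreasing and $\sum_kg_k\le MW_0/\theta$.*

*Suppose also that $g_k\ge cf_k^\gamma$ whenever $g_k\le\varepsilon$, where $c,\varepsilon>0$ and $\gamma\ge1$. Put*
$$a=\frac{\theta}{M}\Big(c^{-1/\gamma}+\frac{\varepsilon^{1-1/\gamma}}{M}\Big)^{-\gamma},\qquad k_0=\Big\lfloor\frac{MW_0}{\theta\varepsilon}\Big\rfloor .$$
*Then for all $k\ge k_0$,*
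$$W_k\le\begin{cases}W_0(1-a)^{k-k_0},&\gamma=1,\\ W_0\big(1+(\gamma-1)aW_0^{\gamma-1}(k-k_0)\big)^{-1/(\gamma-1)},&\gamma>1.\end{cases}$$

*Proof.* Inequality (7) says that $W_{k+1}\le W_k-(\theta/M)g_k$. This proves the first assertion, and shows that $g_k>\varepsilon$ for at most $k_0$ indices. At every other index,
$$W_k\le\big(c^{-1/\gamma}+\varepsilon^{1-1/\gamma}/M\big)g_k^{1/\gamma},$$
and hence $W_{k+1}\le W_k-aW_k^\gamma$. If $\gamma>1$ and $W_{k+1}>0$, convexity of $t\mapsto t^{1-\gamma}$ then gives
$$W_{k+1}^{1-\gamma}\ge W_k^{1-\gamma}+(\gamma-1)W_k^{-\gamma}(W_k-W_{k+1})\ge W_k^{1-\gamma}+(\gamma-1)a. \tag{8}$$
At least $k-k_0$ of the indices $0,\dots,k-1$ are of this kind, and $W$ does not increase at the others. Both bounds follow. ∎

The rates of [17, Theorem 1] correspond to $\theta=1$. To see this, take $g_0=R(x^0)^\alpha$, $g_{k+1}=\min\{R(x^k),R(x^{k+1})\}^\alpha$, $M=1/c_0$ and $\gamma=\alpha\beta/2$. Our improvement comes from taking $g_k=G(x^k)$ and $\theta<1$.

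The maximum in (4) is attained at $P_C[x-F(x)]$. Thus $G(x)=h(x)-R(x)^2/2$, where $h(x)=\langle F(x),r(x)\rangle$. For $x\in C$ the projection inequality gives $h(x)\ge R(x)^2$, so that
$$R(x)^2\le h(x)\le 2G(x),\qquad G(x)\le h(x). \tag{9}$$

**Lemma 2.** *Let $x,x'\in C$ and $d=x'-x$. If $\|F(x')-F(x)\|\le L\|d\|$, then*
$$G(x')\le G(x)+\langle F(x),d\rangle+(1+L)\|d\|\sqrt{2G(x)}+\tfrac12L^2\|d\|^2 .$$

*Proof.* Let $q_x(z)$ be the expression in braces in (4). Put $\hat x=x-r(x)$ and $w=F(x')-F(x)-d$. Expanding the squares gives
$$q_{x'}(z)=q_x(z)+\langle F(x),d\rangle+\langle w,x'-z\rangle+\tfrac12\|d\|^2 .$$
By strong concavity, $q_x(z)\le G(x)-\frac12\|\hat x-z\|^2$ for $z\in C$. Also $x'-z=d+r(x)+(\hat x-z)$, and
$$\langle w,\hat x-z\rangle-\tfrac12\|\hat x-z\|^2\le\tfrac12\|w\|^2.$$
Therefore, for every $z\in C$,
$$q_{x'}(z)\le G(x)+\langle F(x),d\rangle+\langle w,r(x)\rangle+\tfrac12\|w+d\|^2 .$$
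The claim follows from $\|w\|\le(1+L)\|d\|$, $\|w+d\|\le L\|d\|$ and (9). ∎

**Theorem 1.** *Let $f:C\to\Re_+$, and let $\{x^k\}\subset C$ satisfy* (5) *and* (6)*. Suppose that $F$ is Lipschitz-continuous with modulus $L$ on the set of iterates. Define*
$$\theta=\frac{c_2}{2},\qquad M=\frac1{c_1}\Big(c_4+\frac{L^2}{2}+\frac{(1+L)^2}{c_2}\Big),\qquad W_k=f(x^k)+\frac{G(x^k)}{M}.$$
*Then $\{W_k\}$ is nonincreasing and $\sum_kR(x^k)^2\le2MW_0/\theta$.*

*Suppose further that* (2) *holds, and let*
$$a=\frac\theta M\Big(\frac{2^{1/\beta}}{c_3}+\frac{(\delta^2/2)^{1-1/\beta}}{M}\Big)^{-\beta},\qquad k_0=\Big\lfloor\frac{2MW_0}{\theta\delta^2}\Big\rfloor .$$
*If $\beta=1$, then $a\in(0,1)$ and*
$$f(x^k)\le W_k\le W_0(1-a)^{k-k_0}\quad\forall\,k\ge k_0 .$$
*If $\beta>1$, then*
$$f(x^k)\le W_k\le W_0\big(1+(\beta-1)aW_0^{\beta-1}(k-k_0)\big)^{-1/(\beta-1)}\quad\forall\,k\ge k_0 .$$

*Proof.* Write $G_k=G(x^k)$. Lemma 2 and (6) give
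$$G_{k+1}\le(1-c_2)G_k+(1+L)\|d^k\|\sqrt{2G_k}+(c_4+L^2/2)\|d^k\|^2 .$$
The middle term is at most $\frac{c_2}{2}G_k+\frac{(1+L)^2}{c_2}\|d^k\|^2$. Hence
$$G_{k+1}\le(1-\theta)G_k+c_1M\|d^k\|^2. \tag{10}$$
By (5), inequality (7) holds with $f_k=f(x^k)$ and $g_k=G_k$. The first assertion follows from Lemma 1 and (9).

If $G_k\le\delta^2/2$, then $R(x^k)\le\delta$ by (9), and (2) yields
$$G_k\ge\tfrac12R(x^k)^2\ge\tfrac12c_3^\beta f(x^k)^\beta .$$
Now apply Lemma 1 with $\gamma=\beta$, $c=c_3^\beta/2$ and $\varepsilon=\delta^2/2$. ∎

Inequality (10) explains the result. A step much shorter than $\sqrt{G_k}$ reduces $G$ by a fixed factor. A longer step may increase $G$, but by no more than a fixed multiple of the decrease in $f$.

When $F$ is only Hölder-continuous, we apply Lemma 2 to Lipschitz approximations of $F$, refining them as the gap decreases.

**Theorem 2.** *Let $\nu\in(0,1)$, $p=(1+\nu)/(2\nu)$ and $f:C\to\Re_+$. Let $\{x^k\}\subset C$ satisfy* (5) *and, for some $c_2>0$ and $c_4\ge0$,*
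$$-\langle F(x^k),d^k\rangle\ge c_2G(x^k)^p-c_4\|d^k\|^{2/(2-\nu)}. \tag{11}$$
*Suppose that* (2) *holds, and that $\|F(x)-F(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$ in the set $X$ of iterates. Then*
$$f(x^k)=O\big(k^{-1/(\alpha_\nu\beta/2-1)}\big),\qquad \alpha_\nu=2+\frac2\nu-\frac{4\nu}{1+\nu}.$$

*Proof.* For $\varepsilon>0$ put
$$\rho=\varepsilon^{1/(1+\nu)},\qquad t=\rho^{1-\nu},\qquad K=\varepsilon^{1-p}/t .$$
Fix $\varepsilon_0\le\min\{1,\delta^2/2\}$ so small that $t\le1/2$ for all $\varepsilon\in(0,\varepsilon_0]$, and consider such an $\varepsilon$. Below, $b$ denotes positive constants that are independent of $\varepsilon$ and of the indices, and may change between occurrences.

Choose a maximal subset of $X$ whose points are at mutual distances at least $\rho$. On this subset $F$ is Lipschitz-continuous with modulus $L/t$. Kirszbraun's theorem [8] states that a Lipschitz map from a subset of $\Re^n$ into $\Re^n$ extends to all of $\Re^n$ with the same modulus. Let $\tilde F$ be such an extension. Each point of $X$ is within distance $\rho$ of the subset, so
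$$\|\tilde F(x)-F(x)\|\le2L\rho^\nu=2L\sqrt{\varepsilon/t}\quad\forall\,x\in X .$$
Define
$$\Phi_k=\max_{z\in C}\Big\{\langle\tilde F(x^k),x^k-z\rangle-\frac1{2t}\|x^k-z\|^2\Big\}.$$
We have $\frac1{2t}\ge\frac12+\frac1{4t}$, and $2L\sqrt{\varepsilon/t}\,u-u^2/(4t)\le4L^2\varepsilon$ for all $u$. Hence
$$0\le\Phi_k\le G_k+4L^2\varepsilon .$$

Suppose that $G_k\ge\varepsilon$. The number $t\Phi_k$ is the value at $x^k$ of the gap function (4) of $t\tilde F$, a map with Lipschitz modulus $L$. Lemma 2 for this map, the two bounds above, and (11) give
$$\Phi_{k+1}\le\Phi_k-c_2G_k^p+b\Big(\|d^k\|^{2/(2-\nu)}+\|d^k\|\sqrt{G_k/t}+\|d^k\|^2/t\Big).$$
Since $p\ge1$ and $\varepsilon\le\min\{1,G_k\}$,
$$1/t\le K,\qquad G_k/t\le KG_k^p,\qquad K^{-1/(1-\nu)}=\varepsilon^{\frac1{2\nu}+\frac1{1+\nu}}\le\varepsilon^p\le G_k^p .$$
With $D=K\|d^k\|^2$, the three terms in parentheses are therefore at most
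$$D^{\frac1{2-\nu}}(G_k^p)^{\frac{1-\nu}{2-\nu}},\qquad D^{1/2}(G_k^p)^{1/2},\qquad D,$$
respectively. By Young's inequality,
$$\Phi_{k+1}\le\Phi_k-\tfrac12c_2G_k^p+bK\|d^k\|^2 .$$
If $G_k\ge\varepsilon$ for $j\le k<j+m$, we sum this inequality and use (5). Since $K\varepsilon^{-p}=\varepsilon^{-\alpha_\nu/2}$, the result is
$$m\le b\big(G_j\,\varepsilon^{-p}+f(x^j)\,\varepsilon^{-\alpha_\nu/2}\big). \tag{12}$$

Let $\varepsilon_i=2^{-i}\varepsilon_0$, and let $j_i$ be the first index with $G_{j_i}<\varepsilon_i$. It is finite by (12). From (9) and (2),
$$f(x^{j_i})\le(2\varepsilon_i)^{1/\beta}/c_3 .$$
Put $s=\alpha_\nu/2-1/\beta$. As $\alpha_\nu/2\ge1/\nu>p$, we have $s\ge p-1>0$. Applying (12) with $j=j_i$ and $\varepsilon=\varepsilon_{i+1}$ gives
$$j_{i+1}-j_i\le b(\varepsilon_i^{1-p}+\varepsilon_i^{-s})\le2b\,\varepsilon_i^{-s}.$$
Summing this geometric progression yields $j_i\le\bar b\,\varepsilon_i^{-s}$ for some constant $\bar b$.

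For large $k$, take the largest $i$ with $\bar b\,\varepsilon_i^{-s}\le k$. Then $j_i\le k$ and $\varepsilon_i=O(k^{-1/s})$, so
$$f(x^k)\le f(x^{j_i})=O(k^{-1/(s\beta)}).$$
Finally, $s\beta=\alpha_\nu\beta/2-1$. ∎

## 3. Lower bounds

With $f=\operatorname{dist}(\cdot,S)^2$, the error bound (2) holds with $\beta=1$ if $F$ is affine and $C$ is polyhedral [15,11], or if $F$ is strongly monotone and Lipschitz-continuous [14]. Further sufficient conditions are collected in [17, Section 3].

We now show that if only (2), (3) and Lipschitz continuity are assumed, the orders in Theorem 1 cannot be improved by any deterministic method that accesses $F$ through its values. The proof uses the resisting oracle technique of Nemirovski and Yudin [13] with a chain-structured map, as in [3]. The chain is designed to satisfy (2).

**Theorem 3.** *Let $\beta\ge1$, $\kappa\in(0,1)$, $N\ge1$, $n\ge2N+2$ and $C=\Re^n$. Consider any deterministic method that evaluates $F$ at adaptively chosen points $z^0,\dots,z^{N-1}$ and returns $z^N$. There exists $F$ with Lipschitz modulus $2$ such that $S=\{x^*\}$ with $\|x^*\|=1$, condition* (3) *holds, condition* (2) *holds with $f=\operatorname{dist}(\cdot,S)^2$, $\delta=1$ and $c_3=\kappa^{2/\beta}/9$, and*
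$$\|z^N-x^*\|^2\ge\begin{cases}(1-\kappa^2)^N,&\beta=1,\\ (1+BN)^{-1/(\beta-1)},&\beta>1,\end{cases}$$
*where $B=(1-\kappa^2)^{1-\beta}-1$.*

*Proof.* Let $s_0=1$ and $s_{j+1}=s_j-\kappa^2s_j^\beta$. Put $\zeta_j=\kappa s_j^{\beta/2}$ for $j<N$, and $\zeta_N=s_N^{1/2}$. Then for $0\le j\le N$,
$$\sum_{i=j}^N\zeta_i^2=s_j,\qquad \zeta_j\ge\kappa s_j^{\beta/2}.$$
Define $E:\Re^{N+1}\to\Re^{N+1}$ as follows. Let $E_0(\xi)=\xi_0-\zeta_0$. For $j\ge1$, let $E_j(\xi)$ be the projection of $\xi_j-\zeta_j$ onto $[-m_j,m_j]$, where $m_j=|\xi_{j-1}|+|\xi_j|$.

For $j\ge1$ we have $|E_j(\xi)-E_j(\xi')|\le|\xi_{j-1}-\xi'_{j-1}|+|\xi_j-\xi'_j|$, so $E$ has Lipschitz modulus $2$. The definition also gives, for all $j$,
$$E_j(\xi)(\xi_j-\zeta_j)\ge0,\qquad|\xi_j-\zeta_j|\le|E_j(\xi)|+\zeta_j .$$

Let $\rho=\|E(\xi)\|$, and let $l$ be the first index with $\zeta_l\le2\rho$, or $l=N+1$ if there is none. We claim that $E_j(\xi)=\xi_j-\zeta_j$ for $j<l$. This holds for $j=0$. If it holds for $j-1$, then
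$$m_j\ge\zeta_{j-1}-\rho>\rho\ge|E_j(\xi)|,$$
so the projection defining $E_j$ is inactive. This proves the claim. If $l\le N$, then $s_l^{1/2}\le(2\rho/\kappa)^{1/\beta}$. In all cases, therefore,
$$\|\xi-\zeta\|\le\rho+\Big(\sum_{j=l}^N\zeta_j^2\Big)^{1/2}\le\rho+(2\rho/\kappa)^{1/\beta}. \tag{13}$$

For a matrix $U$ with orthonormal columns $u^0,\dots,u^N\in\Re^n$, set
$$F(x)=UE(U^\top x)+(I-UU^\top)x,\qquad x^*=U\zeta .$$
Then $F$ has Lipschitz modulus $2$, $F(x^*)=0$, $\|x^*\|=1$, and $\langle F(x),x-x^*\rangle\ge0$ for all $x$. Since $R(x)=\|F(x)\|$, (13) gives
$$\|x-x^*\|\le R(x)+(2R(x)/\kappa)^{1/\beta}\le3(R(x)/\kappa)^{1/\beta}\quad\text{if }R(x)\le1 .$$
Hence $S=\{x^*\}$, and (2) and (3) hold.

It remains to choose $U$. When the method produces $z^i$, choose a unit vector $u^i$ orthogonal to $z^0,\dots,z^i$ and $u^0,\dots,u^{i-1}$. This is possible since $n\ge2N+2$. The vector $\xi=U^\top z^i$ will then have $\xi_j=0$ for $j\ge i$, and so $E_j(\xi)=0$ for $j>i$. Thus $F(z^i)$ is determined by $u^0,\dots,u^i$, and can be reported before the other columns are chosen.

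At the end $\langle u^N,z^N\rangle=0$, whence $\|z^N-x^*\|^2\ge\zeta_N^2=s_N$. For $\beta=1$, $s_N=(1-\kappa^2)^N$. For $\beta>1$, convexity gives $(1-\kappa^2t)^{1-\beta}\le1+Bt$ on $[0,1]$. Taking $t=s_j^{\beta-1}$ yields $s_{j+1}^{1-\beta}\le s_j^{1-\beta}+B$, and the bound follows. ∎

## 4. Applications to specific algorithms

Throughout this section $f=\operatorname{dist}(\cdot,S)^2$ and $x^0\in C$. When discussing a single iteration we drop the index and write $x$, $x^+$ and $d=x^+-x$.

### 4.1. Classical feasible methods

Condition (6) holds for the usual methods with $\alpha=2$. Suppose that
$$x^+=P_C[x-\eta F(x)+e],\qquad \eta\ge\bar\eta>0,\qquad\|e\|\le\ell\|d\| .$$
For $F$ with Lipschitz modulus $L$, this includes the proximal point method with bounded parameters and the extragradient method with a constant stepsize $\eta<1/L$. Put $\ell'=(1+\ell)/\bar\eta$. The projection inequality gives, for $z\in C$,
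$$\langle F(x),x-z\rangle\le-\langle F(x),d\rangle+\ell'\|d\|\big(\|d\|+\|x-z\|\big).$$
Thus (6) holds with $c_2=1$ and $c_4=\ell'+\ell'^2/2$. For these methods Theorem 1 gives the orders already known from [19,17].

### 4.2. A class of separation-projection methods

Assume (3). For each $y\in C$ the halfspace $H(y)=\{z\mid\langle F(y),z-y\rangle\le0\}$ contains $S$. Consider any method of the form
$$x^{k+1}=P_{C_k}[x^k],\qquad S\subset C_k\subset C\cap H(y^k),\qquad y^k\in C, \tag{14}$$
where $C_k$ is closed and convex. In particular, halfspaces from earlier iterations may be retained. Let $\Delta_k=\langle F(y^k),x^k-y^k\rangle$.

**Proposition 1.** *Assume* (3)*, and let $\{x^k\}$ be generated by* (14)*. Let $\nu\in(0,1]$ and $p=(1+\nu)/(2\nu)$. Suppose that $\|F(x^k)-F(y^k)\|\le L\|x^k-y^k\|^\nu$ and*
$$\Delta_k\ge\sigma\|x^k-y^k\|^2,\qquad\Delta_k\ge\tau G(x^k)^p \tag{15}$$
*for all $k$, where $\sigma>0$ and $\tau\in(0,1]$. Then* (5) *holds with $c_1=1$, and* (11) *holds with $c_2=\tau/2$ and some $c_4$. For $\nu=1$, this is* (6) *with $c_4=L^2/(2\sigma)$.*

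*Moreover, if $f(x^k)\to0$, then $\{x^k\}$ converges to some $x^\infty\in S$, and $\|x^k-x^\infty\|\le2\operatorname{dist}(x^k,S)$.*

*Proof.* Since $S\subset C_k$,
$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\|d^k\|^2\quad\forall\,\bar x\in S. \tag{16}$$
This gives (5). It also gives $\|x^m-x^k\|\le2\operatorname{dist}(x^k,S)$ for $m\ge k$, which proves the last assertion.

Since $x^+\in H(y)$, we have $-\langle F(y),d\rangle\ge\Delta$. Therefore
$$-\langle F(x),d\rangle\ge\Delta-L(\Delta/\sigma)^{\nu/2}\|d\|\ge\tfrac12\Delta-c_4\|d\|^{2/(2-\nu)},$$
by the first inequality in (15) and Young's inequality. The second inequality in (15) completes the proof. ∎

### 4.3. The method of Solodov and Svaiter

Fix $\sigma,\omega\in(0,1)$. The method of [18], as considered in [17, Section 4.4], takes
$$y=x-\eta\,r(x),\qquad x^+=P_{C\cap H(y)}[x], \tag{17}$$
where $\eta$ is the largest of $1,\omega,\omega^2,\dots$ satisfying
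$$\langle F(x-\eta\,r(x)),r(x)\rangle\ge\sigma R(x)^2. \tag{18}$$
The search is finite by (9) and the continuity of $F$.

**Theorem 4.** *Assume* (2) *and* (3)*, and let $\{x^k\}$ be generated by* (17)–(18)*.*

(a) *If $F$ is locally Lipschitz-continuous, then $\{x^k\}$ converges to some $x^\infty\in S$. The convergence is R-linear if $\beta=1$, and $\|x^k-x^\infty\|=O(k^{-1/(2\beta-2)})$ if $\beta>1$.*

(b) *If $F$ is locally Hölder-continuous of order $\nu\in(0,1)$, then $\{x^k\}$ converges to some $x^\infty\in S$, and $\|x^k-x^\infty\|=O(k^{-1/(\alpha_\nu\beta-2)})$.*

*Proof.* Put $\nu=1$ in case (a). By (16) the iterates are bounded, and hence so are the points $x^k-r(x^k)$. All iterates and trial points thus lie in a compact set, on which $F$ is Hölder-continuous of order $\nu$ with some modulus $L>0$.

We verify (15). Write $R=R(x)$ and $h=h(x)$. We may assume $R>0$. By (18),
$$\Delta=\eta\langle F(y),r(x)\rangle\ge\sigma\eta R^2\ge\sigma\|x-y\|^2 .$$

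If $\eta<1$, the stepsize $\eta/\omega$ was rejected, so
$$h-L(\eta/\omega)^\nu R^{1+\nu}<\sigma R^2\le\sigma h .$$
Solving for $\eta$ and using $R\le\sqrt h$, we obtain
$$\Delta\ge\sigma\omega\Big(\frac{1-\sigma}{L}\Big)^{1/\nu}h^{1/\nu}R^{1-1/\nu}\ge\sigma\omega\Big(\frac{1-\sigma}{L}\Big)^{1/\nu}h^p .$$

If $\eta=1$, then
$$h\le\Delta+LR^{1+\nu}\le\Delta+L(\Delta/\sigma)^{(1+\nu)/2}.$$
For $\nu=1$ this gives $\Delta\ge\sigma h/(\sigma+L)$. For $\nu<1$ it gives
$$\Delta\ge\min\big\{h/2,\ \sigma(h/(2L))^{2/(1+\nu)}\big\}.$$
The latter is at least a fixed multiple of $h^p$, because $\{h(x^k)\}$ is bounded and $1\le2/(1+\nu)\le p$.

Since $h\ge G(x)$, (15) holds in both cases. For $\nu=1$ one can take $\tau=\sigma\omega(1-\sigma)/(\sigma+L)$. The assertions follow from Proposition 1 and Theorems 1 and 2. ∎

In particular, the method converges R-linearly on every solvable monotone affine variational inequality over a polyhedron. Neither uniqueness of the solution nor strict complementarity is required.

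To compare (a) with Theorem 3, fix $\sigma,\omega,\beta$ and let $\kappa\le1/2$. Consider the problems satisfying (2) and (3) with
$$L=2,\qquad\delta=1,\qquad c_3=\kappa^{2/\beta}/9,\qquad f(x^0)\le1,\qquad G(x^0)\le2 .$$
The problems of Theorem 3, with $x^0=0$, belong to this class.

The proof above shows that $\eta\ge\min\{1,\omega(1-\sigma)/L\}$, so each iteration uses a bounded number of evaluations of $F$. In Theorem 1, $W_0$ and $k_0$ are bounded over the class, and $a$ is at least a fixed multiple of $c_3^\beta$. Hence, for $\varepsilon\le1/2$, the method reaches $f(x^k)\le\varepsilon$ within
$$O\big(c_3^{-1}\log(1/\varepsilon)\big)\ \text{ evaluations if }\beta=1,\qquad O\big(c_3^{-\beta}\varepsilon^{1-\beta}\big)\ \text{ evaluations if }\beta>1 .$$
By Theorem 3, both counts are optimal up to constant factors among deterministic methods when the dimension is unrestricted.

Part (a) cannot be obtained by improving the one-step estimate (1) for $f=\operatorname{dist}(\cdot,S)^2$. Consider
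$$C=\Re\times\Re_+,\qquad F(u,v)=(u,1),\qquad\sigma=\omega=\tfrac12. \tag{19}$$
Here $F$ is affine and monotone, $S=\{0\}$, and $r(u,v)=(u,\min\{v,1\})$. So (2) holds with $\beta=1$. At $x=(u,u^2)$ with $0<u<1$, the search accepts $\eta=1$, which gives $y=0$ and $x^+=(u,0)$. Thus $f(x)-f(x^+)=u^4$, while $\min\{R(x),R(x^+)\}=u$. No exponent $\alpha<4$ is valid uniformly near the solution.

### 4.4. γ-strictly monotone problems

Suppose that, for some $\mu>0$ and $\gamma>1$,
$$\langle F(y),y-\bar x\rangle\ge\mu\operatorname{dist}(y,S)^{1+\gamma}\quad\forall\,y\in C,\ \bar x\in S. \tag{20}$$
This holds if $F$ is $\gamma$-strictly monotone, meaning that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^{1+\gamma}$ on $C$. For locally Lipschitz-continuous $F$ of that kind, Theorems 1 and 2 of [17] give $\operatorname{dist}(x^k,S)=O(k^{-1/(4\gamma-2)})$.

Using (10) directly, we obtain the order known for the exact proximal point method under such a growth condition (see, e.g., [7, Section 8.4]).

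**Theorem 5.** *If $F$ is locally Lipschitz-continuous and* (20) *holds, then the sequence generated by* (17)–(18) *satisfies $\operatorname{dist}(x^k,S)=O(k^{-1/(\gamma-1)})$.*

*Proof.* Condition (20) implies (3). The verification of (15) above did not use (2), so (10) holds with $c_1=1$. We may assume that no iterate is a solution. Then $\Delta_k>0$, and we put $\lambda_k=\|d^k\|^2/\Delta_k$.

Let $\bar x=P_S[x]$ and $\psi=\langle F(y),y-\bar x\rangle\ge0$. The point $z=(\Delta\bar x+\psi x)/(\Delta+\psi)$ lies in $C\cap H(y)$. Hence $\langle x-x^+,z-x^+\rangle\le0$, which can be written as $\langle x-x^+,x^+-\bar x\rangle\ge\lambda\psi$. It follows that
$$f(x)-f(x^+)\ge\|d\|^2+2\lambda\psi\ge\lambda\big(\sigma\|x-y\|^2+2\mu\operatorname{dist}(y,S)^{1+\gamma}\big).$$
One of $\|x-y\|$ and $\operatorname{dist}(y,S)$ is at least $\sqrt{f(x)}/2$, and $f(x)\le f(x^0)$. So for some $b>0$,
$$f(x^{k+1})\le f(x^k)-b\lambda_kf(x^k)^{(1+\gamma)/2}.$$
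The convexity argument used in (8) now gives
$$f(x^k)^{(1-\gamma)/2}\ge\tfrac12(\gamma-1)b\,\Lambda_k,\qquad\Lambda_k=\sum_{i<k}\lambda_i. \tag{21}$$

By (9), $\Delta\le h+LR^2\le2(1+L)G(x)$. With $M'=2M(1+L)$, inequality (10) therefore yields $G_{k+1}\le(1-\theta+M'\lambda_k)G_k$. Consequently,
$$G_k\le G_0\exp(-\theta k+M'\Lambda_k).$$
For each $k$, then, either $\Lambda_k\ge\theta k/(2M')$ or $G_k\le G_0\exp(-\theta k/2)$. In the first case (21) gives the required bound.

For the second case, let $\hat x=x-r(x)$. By (20) and the projection inequality,
$$\mu\operatorname{dist}(\hat x,S)^{1+\gamma}\le\langle F(\hat x)-F(x)+r(x),\hat x-P_S[\hat x]\rangle\le(1+L)R\operatorname{dist}(\hat x,S).$$
Thus $\operatorname{dist}(x,S)\le R+((1+L)R/\mu)^{1/\gamma}$. Since $R(x^k)^2\le2G_k$, the distance is exponentially small in $k$ in the second case. ∎

The exponent is attained. For $C=\Re$, $F(x)=|x|^{\gamma-1}x$ and $x^0\in(0,1)$, each step satisfies $x-x^\gamma\le x^+\le x$. Hence $x^k$ is at least a fixed multiple of $k^{-1/(\gamma-1)}$.

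### 4.5. A splitting algorithm

Let $F=A+B$ satisfy (3), where $A$ and $B$ are Lipschitz-continuous and $-B$ is strongly monotone with modulus $\mu$. As in [16] and [17, Section 4.6], suppose that $y\in C$ satisfies
$$\langle A(y)+B(x)+\rho,z-y\rangle\ge0\quad\forall\,z\in C,\qquad\|\rho\|\le\sigma'\mu\|x-y\|,$$
with $\sigma'\in[0,1)$. We consider the feasible form of the update, $x^+=P_{C\cap H(y)}[x]$. (The formula displayed in [17] does not include $C$.)

Put $e=B(x)-B(y)+\rho$. Then $\|e\|\le\ell\|x-y\|$ for a constant $\ell$, and $\langle F(y)+e,z-y\rangle\ge0$ for $z\in C$. Taking $z=x$ gives
$$\Delta\ge-\langle e,x-y\rangle\ge(1-\sigma')\mu\|x-y\|^2 .$$
For any $z\in C$, with $L$ the Lipschitz modulus of $F$,
$$\langle F(x),x-z\rangle\le\langle F(y)+e,x-y\rangle+(L+\ell)\|x-y\|\|x-z\| .$$
Therefore $G(x)\le\Delta+\frac12(L+\ell)^2\|x-y\|^2$, and (15) holds with $\nu=1$. Under (2), the conclusions of Theorem 4(a) hold for this method as well.

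### 4.6. A method for which α = 4 gives the true rate

The method of Iusem and Svaiter [6] performs two consecutive projections, $x^+=P_C[P_{H(y)}[x]]$. Under (3) it satisfies (5) with $c_1=1$, because for $\bar x\in S$,
$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\|P_{H(y)}[x]-x\|^2\le\|x-\bar x\|^2-\|d\|^2 .$$

Apply it to (19), with $y$ chosen as in (17)–(18), starting from $(u_0,0)$ with $u_0>0$. At $x=(u,0)$ the search gives $y=(u/2,0)$, and
$$x^+=\Big(u-\frac{u^3}{2(4+u^2)},\ 0\Big).$$
Hence $u_{k+1}^{-2}-u_k^{-2}\to1/4$, so that $kf(x^k)\to4$.

This sequence satisfies (1) with $\alpha=4$, as well as (5) and (2) with $\beta=1$, and it converges at exactly the order given by [17, Theorem 1]. So the exponent in that theorem cannot be improved without a further hypothesis, and (6) cannot be dropped from Theorem 1.

## 5. Concluding remarks

For feasible methods and Lipschitz-continuous $F$, conditions (5) and (6) give the error-bound rates corresponding to $\alpha=2$, even when individual steps achieve only $\alpha=4$. This proves R-linear convergence of the Solodov–Svaiter method under local Lipschitz continuity, condition (3) and a Lipschitzian error bound. It also shows that projecting onto $C\cap H(y)$, rather than onto the two sets in turn, can change the rate from sublinear to linear.

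The lower bound of Theorem 3 concerns the class defined by (3), and does not exclude faster methods for monotone problems. Whether the exponent $\alpha_\nu$ is sharp for $\nu<1$ remains open.

## References

1. G. Auchmuty. Variational principles for variational inequalities. *Numerical Functional Analysis and Optimization*, 10:863–874, 1989.
2. J.M. Borwein, G. Li, and M.K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM Journal on Optimization*, 27:1–33, 2017.
3. Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
4. M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53:99–110, 1992.
5. Y. He. A new double projection algorithm for variational inequalities. *Journal of Computational and Applied Mathematics*, 185:166–173, 2006.
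6. A.N. Iusem and B.F. Svaiter. A variant of Korpelevich's method for variational inequalities with a new search strategy. *Optimization*, 42:309–321, 1997.
7. Z. Jia, Y. Shehu, and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.
8. M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.
9. T. Liu and B.F. Lourenço. Concrete convergence rates for common fixed point problems under Karamata regularity. arXiv:2407.13234, 2024.
10. Z.-Q. Luo. New error bounds and their applications to convergence analysis of iterative algorithms. *Mathematical Programming*, 88:341–355, 2000.
11. Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, 2:43–54, 1992.
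12. Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 46:157–178, 1993.
13. A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.
14. J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, 12:474–484, 1987.
15. S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.
16. M.V. Solodov. A class of globally convergent algorithms for pseudomonotone variational inequalities. In M.C. Ferris, O.L. Mangasarian, and J.-S. Pang, editors, *Complementarity: Applications, Algorithms and Extensions*, pages 297–315. Kluwer Academic Publishers, 2001.
17. M.V. Solodov. Convergence rate analysis of iterative algorithms for solving variational inequality problems. *Mathematical Programming*, 96:513–528, 2003.
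18. M.V. Solodov and B.F. Svaiter. A new projection method for variational inequality problems. *SIAM Journal on Control and Optimization*, 37:765–776, 1999.
19. P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60:237–252, 1995.
20. Y. Xia, H. Leung, and J. Wang. A projection neural network and its application to constrained optimization problems. *IEEE Transactions on Circuits and Systems I*, 49:447–458, 2002.
21. T. Yoon, S. Choudhury, E. Greenberg, and N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.
22. L. Zheng. New double projection algorithm for solving variational inequalities. *Journal of Applied Mathematics*, 2013, Article ID 714397.
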